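# Optimal Faber-type iterations with inexact preconditioner solves and an application to the shifted Laplacian

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotically optimal worst-case work for solving $Ax=b$ when the preconditioner $M$ is inverted inexactly and a solve with relative residual $\eta$ costs $c+\log(1/\eta)$. For every nonsingular $B=AM^{-1}$, the work per unit of logarithmic residual reduction is the infimum of $(c+\ell(E))/g(E)$ over inclusion sets $E$ of the spectrum. Here $g(E)$ is the Green function at the origin, and $\ell(E)$ is the mean of $\log\|(I-B/\lambda)^{-1}\|$ with respect to the equilibrium measure. The worst case is taken over right-hand sides, inner errors, and direct sums of copies of the system. The lower bound covers transpose-free methods that form linear combinations of computed vectors, with coefficients and tolerances depending continuously on their inner products. Flexible GMRES is one of them. The upper bound comes from a Faber-type series with feedback of the inner residuals. Under a Kreiss condition with constant $K$ on a connected inclusion set, every fixed tolerance $\eta<1/(4K)$ gives convergence, regardless of the shape of the set and its distance from the origin. For the Helmholtz equation with the shifted Laplacian we obtain a short recurrence with inner tolerance $1/7$. Given $\kappa\ge\|B^{-1}\|$, it reaches the relative residual $\tau$ within $(8\kappa+2)\log(104/\tau)$ steps, all norms being weighted by the inverse mass matrix.

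**Key words.** inner–outer iterations, Faber series, flexible GMRES, pseudospectra, Helmholtz equation, shifted Laplacian

**AMS subject classifications.** 65F08, 65F10, 30E10, 31A15

## 1. Introduction

We consider the iterative solution of a linear system

$$Ax=b \tag{1.1}$$

with a preconditioner $M$ whose inverse is itself applied by an iteration. The guiding example is the discretized Helmholtz equation with the complex shifted Laplacian (CSL), where solves with $M$ are replaced by multigrid cycles [7]. We assume that $A$ and $M$ are nonsingular. The matrix $B=AM^{-1}$ may be indefinite and non-normal.

When $M$ is inverted exactly, potential theory describes what polynomial methods can achieve. Let $E$ be a compact set containing the spectrum of $B$, and let $g_E$ be the Green function of its complement. The best asymptotic convergence factor that $E$ guarantees is $\exp(-g_E(0))$, and for connected $E$ the Faber series of $1/z$ attains it; see [3, 5]. Bounds for non-normal matrices are given in [1, 6], and matching complexity bounds for normal matrices in [2].

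García Ramos, Sète, and Nabben [9] applied Faber series to the CSL, using the non-convex 'bratwurst' sets of [16]. Two observations in their paper are our starting point. First, much of the benefit of higher degrees disappears when a multigrid cycle replaces the exact solve [9, Section 4.1]. Second, the inclusion set is chosen by experiment, and a rigorous account of this choice for matrices is left open [9, Section 3.7]. This raises a general question: how much polynomial acceleration survives inexact solves, and which inclusion set delivers it?

Inexact solves have mostly been analyzed one method at a time. Golub and Overton [12] treated the Chebyshev iteration, and Giladi, Golub, and Keller [11] optimized its tolerances. Flexible GMRES was introduced in [20], and relaxation strategies are studied in [22]. Sifuentes, Embree, and Morgan [21] bound the effect of a perturbed matrix on GMRES by means of pseudospectra. Güttel and Nyman recently gave a sharp bound for flexible GMRES in terms of the inner residuals [13] and a field-of-values bound relative to a reference preconditioner [14]. These works do not determine the optimum over methods for a general matrix.

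We show that this optimum, measured as work per unit of logarithmic residual reduction, is

$$\Lambda_c(B)=\inf_E\ \frac{c+\int\log\|(I-B/\lambda)^{-1}\|\,d\omega_E(\lambda)}{g_E(0)} . \tag{1.2}$$

Here $\omega_E$ is the equilibrium measure of $E$, and a solve with tolerance $\eta$ costs $c+\log(1/\eta)$. The competing methods use no adjoints and depend continuously on the computed inner products, and the worst case includes direct sums of copies of (1.1). The sets $E$ may be non-convex and disconnected. Thus the accuracy required of the inner solver is governed by the *geometric mean* of the resolvent norm along a contour, which can be far smaller than its maximum.

Two ideas are borrowed from other fields. Feeding known errors back through a filter, with a gain limited by a logarithmic integral, is the principle of noise shaping [10]. Error feedback is used for quantized gradient methods in [17]. Replacing norm constraints by scalings through a convexity argument is standard in robust control [18]. We combine the first idea with expansions in a Hardy space of the complement of $E$. The second, followed by a generalized Schur decomposition, extracts an inclusion set from an arbitrary method.

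Section 2 defines the class of methods and states the main theorem. The iteration is constructed in Section 3, and the lower bound is proved in Section 4. Section 5 treats matrices satisfying a Kreiss condition, Section 6 the Helmholtz equation, and Section 7 contains concluding remarks.

## 2. Inner–outer methods and the main result

Throughout, $A,M\in\mathbb C^{N\times N}$ are nonsingular, and $\|\cdot\|$ is induced by a fixed inner product.

**2.1. Inner–outer methods.** In step $j=1,2,\dots$, a method selects a tolerance $\eta_j\in(0,1)$ and a vector

$$\tilde q_j\in\operatorname{span}\{b,\ Mz_i,\ Az_i:\ i<j\}.$$

The inner solver returns any $z_j$ with

$$\|\tilde q_j-Mz_j\|\le\eta_j\|\tilde q_j\| . \tag{2.1}$$

We call a resulting sequence a *run*. The approximation $x_n$ is taken from $\operatorname{span}\{z_1,\dots,z_n\}$. Warm starts are included, since multiples of $Mz_i$ may be subtracted from $\tilde q_j$.

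We require that $\eta_j$ and the coefficients of $\tilde q_j$ be continuous functions of the Gram matrix of $b,Mz_i,Az_i$, $i<j$, defined for all positive semidefinite arguments. These functions may be designed with full knowledge of $A$ and $M$. If they are constant, we say that the method has *prescribed coefficients*.

Flexible GMRES belongs to this class. Its next Arnoldi vector is a multiple of the component of $Az_{j-1}$ orthogonal to $b,Az_1,\dots,Az_{j-2}$. Multiplying this component by the Gram determinant of those vectors makes its coefficients polynomial in the inner products. Such a rescaling affects neither (2.1) nor the search space, and after a breakdown it produces zero vectors.

For a linearly convergent inner solver, the number of inner steps is proportional to $\log(1/\eta_j)$. With an overhead $c\ge0$ per solve, the *work* of $n$ steps is therefore defined as

$$T_n=cn+\sum_{j=1}^n\log\frac1{\eta_j}.$$

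It is convenient to put $y_j=Mz_j$ and $q_j=(1-\eta_j^2)\tilde q_j$. Expanding both sides shows that

$$\|y_j-q_j\|^2-\eta_j^2\|y_j\|^2=(1-\eta_j^2)\big(\|y_j-\tilde q_j\|^2-\eta_j^2\|\tilde q_j\|^2\big).$$

Hence a run is equivalently described by

$$q_j=\beta_jb+\sum_{i<j}(\beta_{ji}I+\beta'_{ji}B)y_i,\qquad \|y_j-q_j\|\le\eta_j\|y_j\| . \tag{2.2}$$

The *$m$-fold system* has the matrices $A\oplus\dots\oplus A$ and $M\oplus\dots\oplus M$ with $m$ orthogonal summands. We denote these again by $A$ and $M$. Some such convention is needed in an asymptotic lower bound, because $N$ independent vectors $z_j$ already span $\mathbb C^N$. Direct sums change neither the pseudospectra nor the field of values of $B$.

**2.2. Inclusion sets.** A compact set $E$ is *admissible* if

- its boundary $\Gamma$ consists of finitely many disjoint analytic Jordan curves,
- its complement $\Omega=\widehat{\mathbb C}\setminus E$ is connected and contains $0$, and
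- its interior contains the spectrum of $B$.

The equilibrium measure $\omega_E$ is the harmonic measure of $\Omega$ at infinity. The Green function

$$g_E(z)=\int\log|z-\lambda|\,d\omega_E(\lambda)-\log\operatorname{cap}E \tag{2.3}$$

vanishes on $E$ and is positive in $\Omega$; see [19]. We define

$$X(\lambda)=\lambda(\lambda I-B)^{-1},\qquad g(E)=g_E(0),\qquad \ell(E)=\int\log\|X(\lambda)\|\,d\omega_E(\lambda).$$

The infimum (1.2) is taken over all admissible sets. It is finite, since small disks around the eigenvalues form such a set. For an eigenvalue $\lambda_0$ we have $\|X(\lambda)\|\ge|\lambda/(\lambda-\lambda_0)|$. By (2.3), this gives $\ell(E)\ge g(E)$ and hence $\Lambda_c(B)\ge1$.

A *regular lemniscate* of degree $d$ is a set $E=\{|P|\le1\}$, where $P$ is a polynomial of degree $d\ge1$ without critical points on $\{|P|=1\}$. For such a set,

$$g_E=\frac1d\log^+|P|,\qquad \int F\,d\omega_E=\frac1{2\pi d}\int_0^{2\pi}\sum_{P(\lambda)=e^{it}}F(\lambda)\,dt . \tag{2.4}$$

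**2.3. The optimal work.**

**Theorem 2.1.** *Let $A$ and $M$ be nonsingular, $B=AM^{-1}$, and $c\ge0$.*

1. *For every method in the sense of Section 2.1 and every $n$, there are $m\le(n+1)N$, a right-hand side $b\ne0$, and a run on the $m$-fold system such that*
$$\|b-Ax\|\ge e^{-T_n/\Lambda_c(B)}\|b\|\qquad\text{for all }x\in\operatorname{span}\{z_1,\dots,z_n\}.$$
2. *For every $\Lambda>\Lambda_c(B)$, there are a constant $C$ and a method with prescribed coefficients and periodic tolerances such that*
$$\|b-Ax_n\|\le Ce^{-T_n/\Lambda}\|b\|$$
*for all $n$, $m$, $b$, and all runs on the $m$-fold system.*
3. *If $E$ is admissible and connected and $0<\eta<e^{-\ell(E)}$, then a method with prescribed coefficients and constant tolerance $\eta$ satisfies $\|b-Ax_n\|\le Ce^{-ng(E)}\|b\|$, with the same uniformity.*

The least work that guarantees the relative residual $\tau$ is thus $(\Lambda_c(B)+o(1))\log(1/\tau)$ as $\tau\to0$. The leading term depends on $B$ only through its pseudospectra. In contrast, the norms $\|p(B)\|$ that govern exact polynomial iterations are not determined by the pseudospectra [24].

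**Remark 2.2.** Suppose that only one tolerance $\eta$ is available, for instance that of a single multigrid cycle, and put $c=\log(1/\eta)$. By part 1, at least $\Lambda_c(B)\log(1/\tau)/(2c)$ solves are needed. Iterative refinement reaches the tolerance $\eta_j$ with at most $(c+\log(1/\eta_j))/c$ such solves. By part 2, $(\Lambda_c(B)+o(1))\log(1/\tau)/c$ solves therefore suffice. This determines the optimal number of cycles asymptotically up to a factor of two.

## 3. Construction of the iteration from an inclusion set

Fix an admissible set $E$, write $\omega=\omega_E$, and let $W$ be a positive continuous function on $\Gamma$ with

$$\|X(\lambda)\|\le W(\lambda),\qquad\lambda\in\Gamma . \tag{3.1}$$

The iteration will depend on $B$ only through $E$ and $W$.

**3.1. Two orthonormal systems.** Let $H_0$ consist of the functions that are analytic in a neighbourhood of $\overline\Omega$ and vanish at infinity. Let $H$ be its closure in $L^2(\omega)$, with norm $\|\cdot\|_\omega$. The measure $\omega$ has a positive continuous density with respect to arc length. By Cauchy's formula, values in $\Omega$ and Laurent coefficients at infinity therefore extend to continuous functionals on $H$.

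Let $V_j\subseteq H$, $j\ge1$, be the closed subspace of functions that are $O(\lambda^{-j})$ at infinity. It contains $(\lambda-\lambda_0)^{-j}$ for $\lambda_0$ interior to $E$, so $V_{j+1}$ has codimension one in $V_j$. Since $V_j$ has finite codimension in $H$, the space $H_0\cap V_j$ is dense in $V_j$.

Let $\varphi_j$ be a unit vector in $V_j$ orthogonal to $V_{j+1}$ in $L^2(\omega)$. Define $\chi_j$ in the same way with respect to $L^2(W^2\omega)$. Both functions vanish at infinity to order exactly $j$. Every formal power series in $1/\lambda$ without constant term thus has a unique formal expansion in the $\chi_j$.

For $F\in H_0\cap V_{n+1}$, the function $|F|e^{ng_E}$ is subharmonic in $\Omega$, including at infinity, and equals $|F|$ on $\Gamma$. By Harnack's inequality, the harmonic measure at $0$ is at most $C_E\,\omega$ for some constant $C_E$. Using density, we obtain

$$|F(0)|\le C_Ee^{-ng(E)}\|F\|_\omega,\qquad F\in V_{n+1}. \tag{3.2}$$

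**3.2. The iteration and its rate of convergence.** Let $f$ be analytic on $\overline\Omega$ with $f(0)=1$, for example $f=1$. The function $u=f(\lambda)(B-\lambda I)^{-1}b$ satisfies $(I-B/\lambda)u+fb/\lambda=0$ and $u(0)=B^{-1}b$. We solve this equation one coefficient at a time. The solution is expanded in the $\varphi_j$, and the errors are expanded in the $\chi_j$.

**Lemma 3.1.** *Let $0<\theta<1$. Suppose that vectors $y_j,e_j$ satisfy $\|e_j\|\le\theta\|y_j\|$ and, as formal series in $1/\lambda$,*

$$\Big(I-\frac B\lambda\Big)\sum_{j\ge1}\varphi_jy_j+\frac f\lambda\,b=\sum_{j\ge1}\chi_je_j . \tag{3.3}$$

*Then, with $U=(1-\theta)^{-1}\|f(\lambda)(\lambda I-B)^{-1}b\|_\omega$,*

$$\sum_{j\ge1}\|y_j\|^2\le U^2,\qquad \Big\|B^{-1}b-\sum_{j=1}^n\varphi_j(0)y_j\Big\|\le C_Ee^{-ng(E)}U .$$

*Proof.* Fix $n$ and put

$$u_n=\sum_{j\le n}\varphi_jy_j,\qquad u=f(\lambda)(B-\lambda I)^{-1}b+X(\lambda)\sum_{j\le n}\chi_je_j .$$

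The components of $u$ lie in $H$. Since $X=(I-B/\lambda)^{-1}$, identity (3.3) gives $(I-B/\lambda)(u-u_n)=O(\lambda^{-n-1})$. Hence the components of $u-u_n$ lie in $V_{n+1}$, and

$$\|u\|_\omega^2=\sum_{j\le n}\|y_j\|^2+\|u-u_n\|_\omega^2 . \tag{3.4}$$

By (3.1) and the orthonormality of the $\chi_j$,

$$\Big\|X\sum_{j\le n}\chi_je_j\Big\|_\omega^2\le\sum_{j\le n}\|e_j\|^2\le\theta^2\|u\|_\omega^2 .$$

The triangle inequality yields $\|u\|_\omega\le U$, and the first assertion follows from (3.4). Finally, $X(0)=0$, so $u(0)=B^{-1}b$ regardless of the errors. Applying (3.2) to the components of $u-u_n$ proves the second assertion. ∎

To turn (3.3) into a method, we expand formally

$$\varphi_i=\sum_{j\ge i}a_{ji}\chi_j,\qquad \frac{\varphi_i}\lambda=\sum_{j>i}a'_{ji}\chi_j,\qquad \frac f\lambda=\sum_{j\ge1}f_j\chi_j ,$$

and define

$$q_j=\frac1{a_{jj}}\Big(\sum_{i<j}(a'_{ji}B-a_{ji}I)y_i-f_jb\Big),\qquad \eta_j=\frac\theta{|a_{jj}|},\qquad x_n=\sum_{j=1}^n\varphi_j(0)z_j . \tag{3.5}$$

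These tolerances are less than one. Indeed, for a unit vector $v$, the function $X\chi_jv$ has norm at most one in $L^2(\omega)$. Since $X(\infty)=I$, its component along $\varphi_j$ is $v/a_{jj}$, so $|a_{jj}|\ge1$.

**Proposition 3.2.** *Every run of the method (3.5) satisfies $\|b-Ax_n\|\le Ce^{-ng(E)}\|b\|$, where $C$ depends only on $E$, $W$, $f$, and $\theta$.*

*Proof.* Comparing coefficients shows that (3.3) holds with $e_j=a_{jj}(y_j-q_j)$. By (2.2), $\|e_j\|\le\theta\|y_j\|$. Moreover,

$$b-Ax_n=B\Big(B^{-1}b-\sum_{j\le n}\varphi_j(0)y_j\Big).$$

We have $\|(\lambda I-B)^{-1}\|\le W(\lambda)/|\lambda|$ on $\Gamma$ and $B=\frac1{2\pi i}\int_\Gamma X(\lambda)\,d\lambda$. Thus $U/\|b\|$ and $\|B\|$ are bounded in terms of the stated data, and Lemma 3.1 gives the claim. ∎

**Example 3.3.** Let $E$ be connected, let $\psi$ be its exterior conformal map, and put $w=\psi^{-1}(\lambda)$ and $w_0=\psi^{-1}(0)$. Then we may take $\varphi_j=w^{-j}$. Choose $f=\psi'(w)/\psi'(w_0)$ and suppose that $y_j=q_j$ for all $j$. The generating function of the Faber polynomials $F_j$ gives

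$$Mx_n=-\sum_{j=0}^{n-1}\frac{F_j(B)b}{\psi'(w_0)\,w_0^{\,j+1}} .$$

This is the truncated Faber series of $1/z$. With exact solves, (3.5) therefore reduces to the Faber preconditioner of [9].

**3.3. The tolerances.** It remains to compute the numbers $|a_{jj}|$. We defer the proof of the next result to Appendix A.

**Proposition 3.4.** *Let $a=\exp\int\log W\,d\omega$. If $E$ is connected, then $|a_{jj}|=a$ for all $j$. If $E$ is a regular lemniscate of degree $d$, then $|a_{jj}|$ has period $d$ and $\prod_{j=1}^d|a_{jj}|=a^d$.*

*Proof of Theorem 2.1, parts 2 and 3.* We take $W=\|X\|$, which is the same for all $m$-fold systems. Part 3 follows from Propositions 3.2 and 3.4 with $\theta=\eta e^{\ell(E)}$.

For part 2, choose an admissible $E$ with $c+\ell(E)<\Lambda g(E)$. We first replace it by a lemniscate. Let $0<\delta\le g(E)/2$. Hilbert's lemniscate theorem [19, Section 5.5] provides a polynomial $P$ with

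$$E\subset\{|P|<1\},\qquad E_\delta:=\{|P|\le1\}\subset\{g_E<\delta\}.$$

After a slight rescaling of $P$, the lemniscate $E_\delta$ is regular and admissible. The maximum principle gives $g_E-\delta\le g_{E_\delta}\le g_E$. Taking Laplacians, we see that $\omega_{E_\delta}\to\omega_E$ weakly as $\delta\to0$. All these measures are supported in the compact set $\{g_E\le g(E)/2\}\setminus\operatorname{int}E$, on which $\log\|X\|$ is continuous. Hence $g(E_\delta)\to g(E)$ and $\ell(E_\delta)\to\ell(E)$.

We may thus assume that $E$ is a regular lemniscate. Choose $\theta<1$ with $c+\ell(E)+\log(1/\theta)\le\Lambda g(E)$. By Proposition 3.4, the tolerances in (3.5) are periodic and $T_n\le n\Lambda g(E)+O(1)$. Proposition 3.2 completes the proof. ∎

## 4. The lower bound

Fix $n$ and an orthonormal basis of $\mathbb C^N$. We write vectors of the $m$-fold system as $N\times m$ matrices, stack $b,y_1,\dots,y_n$ into a matrix $Y$, and call $\Sigma=YY^*$ the *state*. All inner products among $b,y_j,By_j$ are linear functions of $\Sigma$. Conversely, every positive semidefinite matrix of order $(n+1)N$ is a state with $m\le(n+1)N$.

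**4.1. Prescribed coefficients.** Fix the coefficients and tolerances in (2.2), fix $\alpha\in\mathbb C^n$, and put $r=b-\sum_j\alpha_jBy_j$.

**Proposition 4.1.** *If $\|r\|\le\tau\|b\|$ for all runs on all $m$-fold systems, then $\tau\ge e^{-T_n/\Lambda_c(B)}$.*

*Proof.* We may assume that $\tau<1$. Let $G=I-(\beta_{ji})$ and $F_0=(\beta'_{ji})$, which are unit lower triangular and strictly lower triangular, respectively, and let $\beta=(\beta_j)$. The run with $y_j=q_j$ has the residual $p(B)b$, where

$$p(\lambda)=1-\lambda\,\alpha^T(G-\lambda F_0)^{-1}\beta$$

is a polynomial of some degree $d\le n$. Since $\|p(B)\|\le\tau<1=p(0)$, we have $d\ge1$. For all but finitely many $t\in(\tau,1)$, the set $E=\{|p|\le t\}$ is an admissible regular lemniscate. Fix such a $t$. We will show that

$$\prod_{p(\lambda)=\zeta}\|X(\lambda)\|\le\prod_{j=1}^n\frac1{\eta_j}\qquad\text{whenever }|\zeta|=t . \tag{4.1}$$

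*Step 1: scaling.* Consider the linear functions of the state

$$Q_0=\|r\|^2-t^2\|b\|^2,\qquad Q_j=\eta_j^2\|y_j\|^2-\|y_j-q_j\|^2,\quad 1\le j\le n.$$

A nonzero state with $Q_1,\dots,Q_n\ge0$ describes a run. It has $b\neq0$, because $b=0$ would force all $y_j=0$. Hence $Q_0<0$ for this state. The image of the states of trace one under $(Q_0,\dots,Q_n)$ is therefore a compact convex set disjoint from the nonnegative orthant.

Strict separation gives a combination of the $Q_j$ with nonnegative weights that is negative on this set. By compactness, it stays negative when all weights are increased slightly. After normalization, we obtain $\delta_j>0$ such that

$$Q_0+\sum_{j=1}^n\delta_j^2Q_j\le0\qquad\text{for all }b,y_1,\dots,y_n\in\mathbb C^N. \tag{4.2}$$

*Step 2: a matrix pencil.* Let $|\zeta|=t$. For arbitrary $y=(y_j)$, choose $b=(1-\zeta)^{-1}\sum_j\alpha_jBy_j$. Then $r=\zeta b$, so $Q_0=0$. Furthermore,

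$$(y_j-q_j)_j=(G\otimes I-F\otimes B)y,\qquad F=F_0+\frac{\beta\alpha^T}{1-\zeta}.$$

Since $\det(G-\lambda F_0)=1$, the determinant formula for a rank-one update gives

$$\det(G-\lambda F)=\frac{p(\lambda)-\zeta}{1-\zeta}. \tag{4.3}$$

Let $D_1=\operatorname{diag}(\delta_j)$, $D_2=\operatorname{diag}(\delta_j\eta_j)$, $G'=D_1GD_2^{-1}$, and $F'=D_1FD_2^{-1}$. By (4.2), the matrix $G'\otimes I-F'\otimes B$ has an inverse of norm at most one. Also, $\det G'=\prod_j\eta_j^{-1}$.

*Step 3: triangularization.* By the generalized Schur decomposition, there are unitary $U_1,U_2$ such that $U_1G'U_2$ and $U_1F'U_2$ are upper triangular. Denote their diagonal entries by $g_i$ and $f_i$. Then $\prod_i|g_i|=\prod_j\eta_j^{-1}$.

The same transformation makes $G'\otimes I-F'\otimes B$ block triangular. Its inverse is a contraction with diagonal blocks $(g_iI-f_iB)^{-1}$, so

$$\big\|\big(I-(f_i/g_i)B\big)^{-1}\big\|\le|g_i|,\qquad 1\le i\le n .$$

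By (4.3), $d$ of the numbers $f_i/g_i$ are the reciprocals of the roots of $p-\zeta$, and the others are zero. Multiplying the $n$ inequalities proves (4.1).

We now take logarithms in (4.1) and average over $\zeta$. By (2.4),

$$d\,\ell(E)\le\sum_j\log\frac1{\eta_j},\qquad d\,g(E)=\log\frac1t .$$

Consequently $T_n\ge d(c+\ell(E))\ge\Lambda_c(B)\log(1/t)$. Letting $t\downarrow\tau$ finishes the proof. ∎

**4.2. Coefficients that depend on inner products.** We use a fixed point argument to find a run that is a worst case for the very coefficients it produces.

*Proof of Theorem 2.1, part 1.* Let $\pi$ denote a choice of all coefficients and tolerances in (2.2) for $j\le n$. Let $\mathcal F(\pi)$ be the set of states with $\|b\|=1$ and $Q_1,\dots,Q_n\ge0$. This set is nonempty and convex. It is compact because $\|y_j\|\le\|q_j\|/(1-\eta_j)$. Define

$$\mathcal S(\pi)=\Big\{\Sigma\in\mathcal F(\pi):\ \Big\|b-\sum_j\alpha_jBy_j\Big\|^2\ge e^{-2T_n(\pi)/\Lambda_c(B)}\ \text{ for all }\alpha\in\mathbb C^n\Big\}.$$

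The squared residual is continuous, linear in $\Sigma$, and convex in $\alpha$. The minimax theorem [23] therefore allows us to interchange the maximum over the compact convex set $\mathcal F(\pi)$ with the infimum over $\alpha$. By Proposition 4.1, $\mathcal S(\pi)$ is nonempty. It is convex, and its defining conditions are closed in $(\pi,\Sigma)$.

The given method defines a continuous map $\Sigma\mapsto\pi(\Sigma)$, whose $j$-th part depends only on $b,y_1,\dots,y_{j-1}$. We choose radii $R_1,\dots,R_n$ successively. If $\|b\|=1$ and $\|y_i\|\le R_i$ for $i<j$, then the relevant Gram matrices range over a compact set. On this set the coefficients of step $j$ are bounded, and $\eta_j$ is bounded away from one. Let $R_j$ bound $\|q_j\|/(1-\eta_j)$ for all these coefficients and tolerances and all vectors obeying the same norm bounds.

The set $\mathcal K$ of states with $\|b\|=1$ and $\|y_j\|\le R_j$ for all $j$ is compact and convex. By induction on $j$, $\mathcal S(\pi(\Sigma))\subseteq\mathcal K$ for all $\Sigma\in\mathcal K$. Thus $\Sigma\mapsto\mathcal S(\pi(\Sigma))$ is a set-valued map of $\mathcal K$ into itself with closed graph and nonempty convex values. Kakutani's theorem [15] gives a state with $\Sigma\in\mathcal S(\pi(\Sigma))$.

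Let $b,y_1,\dots,y_n$ be vectors with this state. Given $b$ and the answers $y_1,\dots,y_{j-1}$, the method selects the $j$-th part of $\pi(\Sigma)$, and $y_j$ is a permitted answer. These vectors form the required run. ∎

## 5. Determining the inclusion set from a Kreiss condition

Let $E_0$ be compact and connected, not a single point, with connected complement and $0\notin E_0$. Let $\psi$ be its exterior conformal map and $\rho=|\psi^{-1}(0)|$. The Faber series of $1/z$ converges on $E_0$ with the factor $1/\rho$. We assume that the spectrum of $B$ lies in $E_0$ and that

$$\|(\lambda I-B)^{-1}\|\le\frac K{\operatorname{dist}(\lambda,E_0)},\qquad\lambda\notin E_0 . \tag{5.1}$$

This holds with $K=1$ if $B$ is normal or if $E_0$ contains the field of values of $B$. When $\rho$ is close to one, the level curves of $E_0$ that do not surround the origin stay close to $E_0$ everywhere. We use a contour that approaches $E_0$ only where the origin forces it to.

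**Theorem 5.1.** *Assume (5.1), and let $0<\eta<1/(4K)$. For every*

$$\gamma>\frac1\rho+4K\eta\Big(1-\frac1\rho\Big)$$

*there is a method with prescribed coefficients and constant tolerance $\eta$ such that $\|b-Ax_n\|\le C\gamma^n\|b\|$ for all runs. The method and $C$ depend only on $E_0$, $K$, $\eta$, and $\gamma$. Moreover,*

$$\Lambda_c(B)\le\frac{c+\log(8K)}{\log\big(2\rho/(\rho+1)\big)} . \tag{5.2}$$

*Proof.* Rotate the variable so that $\psi(-\rho)=0$. For $z\in E_0$, the function $F(\xi)=1/(\psi(1/\xi)-z)$ is univalent in the unit disk with $F(0)=0$. It therefore satisfies $|\xi F'(\xi)/F(\xi)|\le(1+|\xi|)/(1-|\xi|)$; see [4, Chapter 2]. In terms of $\psi$, this reads

$$\frac{|w\psi'(w)|}{|\psi(w)-z|}\le\frac{|w|+1}{|w|-1}\le\frac{4|w|^2}{|w|^2-1},\qquad|w|>1 .$$

Together with (5.1), we obtain

$$\|X(\psi(w))\|\le W(\psi(w)):=\frac{4K}{|w|^2-1}\left|\frac{w\psi(w)}{\psi'(w)}\right| .$$

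For $a>0$ and $1+a<s<\rho+a$, let $E$ be the complement of $\psi(\{|w-a|>s\})$. This set is admissible and connected, and $e^{-g(E)}=s/(\rho+a)$. Its equilibrium measure corresponds to the uniform measure on the circle $w=a+se^{i\vartheta}$.

The function $w\psi(w)/\big((w-a)(w+\rho)\psi'(w)\big)$ is analytic and zero-free on and outside this circle, and it equals one at infinity. Hence the mean of $\log|w\psi/\psi'|$ over the circle is $\log(s(\rho+a))$. Since $s-a>1$, we also have $|w|^2-1\ge as|1+e^{i\vartheta}|^2$. The mean of $\log(|w|^2-1)$ is thus at least $\log(as)$. It follows that

$$\exp\int\log W\,d\omega_E\le\frac{4K}t,\qquad t:=\frac a{\rho+a}\in(0,1).$$

As $s\downarrow1+a$, the factor $e^{-g(E)}$ tends to $1/\rho+t(1-1/\rho)$. Choose $t$ slightly larger than $4K\eta$ and $s$ close to $1+a$. Then $e^{-g(E)}\le\gamma$ and $\theta:=\eta\exp\int\log W\,d\omega_E<1$, so Propositions 3.2 and 3.4 give the first assertion. The choice $t=1/2$ gives (5.2). ∎

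**Example 5.2.** Flexible GMRES does not have this robustness. Fix $0<\eta<1/4$ and let $E_0=\{e^{i\vartheta}:|\vartheta|\le\pi-\eta\}$, a degenerate 'bratwurst' set. Let $Z$ be the cyclic shift on $\mathbb C^N$. Obtain a unitary matrix $A$ from $Z$ by moving each eigenvalue to a nearest point of $E_0$, and let $M=I$.

The inner solver $z=A^{-1}Z\tilde q$ satisfies (2.1), and the inexactly preconditioned matrix is $Z$. If $b$ is the first unit vector, no residual polynomial in $Z$ of degree less than $N$ reduces the residual. In particular, flexible GMRES stagnates for $N-1$ steps. With the same solver, Theorem 5.1 gives geometric convergence uniformly in $N$. The difference is that (3.5) also uses the vectors $Mz_j$, that is, the inner residuals.

With exact solves, the constant $K$ does not affect the asymptotic rate. The lower bound shows that with inexact solves the factor $\log K$ in (5.2) cannot be removed.

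**Proposition 5.3.** *For $1<\rho<e$ and $K\ge2e$, there is a matrix $B$ that satisfies (5.1) with $E_0=\{|\lambda-1|\le1/\rho\}$ and has $\Lambda_0(B)\ge\log K/(6\log\rho)$.*

*Proof.* Let $B=I-J/\rho$, where $J$ is the nilpotent weighted shift of order $N$ with weights $K,1,\dots,1$. Put $z=\rho(1-\lambda)$. The Neumann series for $(zI-J)^{-1}$ gives (5.1), and its entries show that

$$\|X(\lambda)\|\ge\Big|\frac\lambda{\lambda-1}\Big|\max\Big\{1,\ \frac K{|z|},\ \frac K{|z|^{N-1}}\Big\}.$$

Let $E$ be admissible, and let $\bar g(r)$ be the mean of $g_E$ over the circle $|z|=r$. Since $g_E$ vanishes at $z=0$, formula (2.3) gives $\bar g(r)=\int\log^+(r/|z|)\,d\omega_E$. Therefore

$$\ell(E)\ge\bar g(K)+(N-2)\bar g(1). \tag{5.3}$$

The function $g_E$ is nonnegative and subharmonic. Poisson's inequality bounds it by $3\bar g(2e)$ on $|z|=e$. In the annulus $1<|z|<e$, it is thus majorized by $3\bar g(2e)\log|z|$ plus the exterior Poisson integral of its values on $|z|=1$. Evaluating at $z=\rho$ gives

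$$g(E)\le3\bar g(2e)\log\rho+\frac{\rho+1}{\rho-1}\,\bar g(1).$$

Since $\bar g$ is convex in $\log r$, we have $\bar g(2e)\le\bar g(1)+2\bar g(K)/\log K$. If $N$ is large enough in terms of $\rho$ and $K$, then (5.3) yields $g(E)\le6\,\ell(E)\log\rho/\log K$ for every admissible $E$. ∎

## 6. The Helmholtz equation with an inexact shifted Laplacian

In general, (3.5) is a long recurrence. For the shifted Laplacian, $E$ and $W$ can be chosen so that it becomes short.

**6.1. The discrete problem.** Let $k,\varepsilon>0$ and

$$A=L-k^2S-ikC,\qquad M=A_\varepsilon=A-i\varepsilon S,$$

where $L,S,C$ are Hermitian, $S$ is positive definite, $C$ is positive semidefinite, and $A$ is nonsingular. A variable wave speed can be absorbed into $S$. We use the norm $\|v\|^2=v^*S^{-1}v$. For every $z$,

$$\|(A-i\varepsilon S)z\|^2-\|(A+i\varepsilon S)z\|^2=4\varepsilon k\,z^*Cz\ge0 .$$

Since $2B-I=(A+i\varepsilon S)A_\varepsilon^{-1}$, this gives the well-known norm version of the disk theorem of [25]. We assume that a bound $\kappa$ for the inverse is known, so that

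$$\|2B-I\|\le1,\qquad\|B^{-1}\|\le\kappa . \tag{6.1}$$

Necessarily $\kappa\ge1$, and one may take $\kappa=1+\varepsilon\|S^{1/2}A^{-1}S^{1/2}\|_2$.

**6.2. A short recurrence.** Put $\mu=1/(4\kappa)$ and $\nu=1/(1+\mu)$. Starting from $r_0=b$ and $x_0=s_0=d_0=r_{-1}=0$, compute for $j=1,2,\dots$

$$
\begin{aligned}
s_j&=\nu(1-\mu)s_{j-1}+r_{j-1}-\nu r_{j-2},\\
\tilde q_j&=\nu(s_j+d_{j-1}),\\
z_j&\approx A_\varepsilon^{-1}\tilde q_j,\qquad d_j=\tilde q_j-A_\varepsilon z_j,\\
x_j&=x_{j-1}+z_j,\qquad r_j=r_{j-1}-Az_j .
\end{aligned}\tag{6.2}
$$

The inner residual $d_j$ is carried into the next right-hand side.

**Theorem 6.1.** *Assume (6.1), and suppose that $\|d_j\|\le\|\tilde q_j\|/7$ for all $j$. For every $\tau\in(0,1)$, the iteration (6.2) reaches $\|b-Ax_j\|\le\tau\|b\|$ for some*

$$j\le(8\kappa+2)\log(104/\tau).$$

The inner solver may be nonlinear and may change from step to step.

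The order $\kappa$ is optimal under (6.1), even with exact solves. Indeed, the class contains all normal matrices with spectrum on the arc $|\lambda-\frac12|=\frac12$, $|\lambda|\ge1/\kappa$, for which $\rho^2=(\kappa+1)/(\kappa-1)$ by [9, Theorem 3.3]. For exact solves, an upper bound of order $\kappa$ follows from [1]. It can also be obtained from the normal equations if a sufficiently accurate fixed linear inner solver and its adjoint are available.

For the usual shift $\varepsilon=\beta k^2$, suppose that the discrete nontrapping bound $\|S^{1/2}A^{-1}S^{1/2}\|_2\le C_0/k$ holds; see [8] for estimates of this kind. Suppose also that a multigrid cycle for $A_\varepsilon$ contracts residuals in our norm uniformly in $k$. Under these two assumptions, $O(k\log(2/\tau))$ cycles and a fixed number of vectors suffice.

**6.3. The inclusion set.** Let $R=1+\mu/2$ and

$$\lambda=-\xi+\frac{\mu^2}\xi,\qquad\xi=Rw-1,\qquad|w|\ge1 . \tag{6.3}$$

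Like the 'bratwurst' maps, this is a rational function of $w$ of type $(2,1)$. We write $\Delta=|\lambda|^2-\operatorname{Re}\lambda=|\lambda-\frac12|^2-\frac14$.

**Lemma 6.2.** *Assume (6.1). Then (6.3) maps $|w|>1$ conformally onto the complement of an admissible set $E$, and the origin corresponds to $w=\rho:=(1+\mu)/R$. On $|w|=1$, condition (3.1) holds with $W=5R/|\xi|$.*

*Proof.* For $|w|\ge1$ we have $|\xi|\ge\mu/2$ and $|\xi|^2+2\operatorname{Re}\xi>\mu$. Recall that $\mu\le1/4$.

A coincidence of two values or a critical point requires points $\xi_1,\xi_2$ of this region with $\xi_1\xi_2=-\mu^2$. Then $|\xi_i|\le2\mu$, so both points have positive real part. This contradicts $\xi_2=-\mu^2/\xi_1$. Hence the map is univalent up to the boundary. Its zero is at $\xi=\mu$.

If $|\xi|\le2\mu$, then $\|B^{-1}\|\le1/(4\mu)$ gives

$$|\lambda|\le\frac{5\mu}2,\qquad\|(\lambda I-B)^{-1}\|\le\frac2{3\mu} . \tag{6.4}$$

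In particular, $\|X\|\le5/3\le5R/|\xi|$.

If $|\xi|\ge2\mu$, put $\sigma=1-\mu^2/|\xi|^2\ge3/4$. Then $|\lambda|\ge\sigma|\xi|$ and $-\operatorname{Re}\lambda=\sigma\operatorname{Re}\xi$, so

$$\Delta\ge\sigma\Big(\frac{|\xi|^2}2+\frac\mu2-\mu^2\Big)\ge\frac{|\xi|^2-\mu^2}2+\frac{3\mu}{16}\ge\max\Big\{\frac{|\xi|^2}2,\ \frac{3\mu}{16}\Big\}. \tag{6.5}$$

In both cases $\lambda$ is not an eigenvalue, so $E$ is admissible.

Finally, let $|\xi|\ge2\mu$ and $|w|=1$. From $\lambda-\frac12=-Rw+\frac12+\mu^2/\xi$ we get $|\lambda-\frac12|+\frac12\le2R$. By (6.1) and (6.5),

$$\|X\|\le\frac{|\lambda|}{|\lambda-\frac12|-\frac12}\le\frac{2R|\lambda|}{\Delta}\le\frac{5R}{|\xi|},$$

where the last step uses $|\lambda|\le5|\xi|/4$. ∎

The maximum of $W$ is of order $\kappa$, but its geometric mean is $5$. This is why a fixed tolerance suffices.

*Proof of Theorem 6.1.* Let $y_j=A_\varepsilon z_j$ and $v=w/\rho=\nu(\xi+1)$. We introduce the formal series $y=\sum_{j\ge1}y_jv^{-j}$, likewise $s$ and $d$, and $r=\sum_{j\ge0}r_jv^{-j-1}$. The recurrences (6.2) become

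$$\nu(\xi-\mu)r=b-By,\qquad(\xi+\mu)s=\xi r,\qquad y=\nu s-\frac\xi{\xi+1}\,d . \tag{6.6}$$

Eliminating $r$ and $s$ gives

$$\Big(I-\frac B\lambda\Big)y+\frac b\lambda=-\frac\xi{\xi+1}\,d .$$

For the set and weight of Lemma 6.2, we may take $\varphi_j=w^{-j}$ and $\chi_j=\xi w^{-j}/(5(\xi+1))$. The last identity is then (3.3) with $f=1$ for the vectors $\rho^jy_j$ and $-5\rho^jd_j$. The hypothesis implies $\|d_j\|\le\|y_j\|/6$. Lemma 3.1 with $\theta=5/6$ therefore yields

$$\|y\|_\omega\le6\|u\|_\omega,\qquad u:=(\lambda I-B)^{-1}b .$$

By (6.6),

$$r=(1+\mu)\,\frac{\xi+\mu}\xi\Big(y+\frac\xi{\xi+1}\,d\Big).$$

For $|w|\ge1$, the two fractions are analytic and bounded in modulus by $3$ and $2$, respectively. Since $\|d\|_\omega\le\|y\|_\omega/6$, we obtain $\|r\|_\omega\le5\|y\|_\omega\le30\|u\|_\omega$.

It remains to estimate $u$. From $(\lambda-\frac12)u-b=(B-\frac12I)u$ and (6.1), we have

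$$\Delta\|u\|^2\le2\operatorname{Re}\langle(\lambda-\tfrac12)u,b\rangle-\|b\|^2 .$$

The right-hand side is harmonic in $\Omega$ and equals $\|b\|^2$ at infinity. Hence $\int\Delta\|u\|^2d\omega\le\|b\|^2$.

Let $\Gamma_1$ be the part of $\Gamma$ where $|\xi|<2\mu$. For $w=e^{i\vartheta}$ with $|\vartheta|\le\pi$ we have $|\xi|\ge2|\vartheta|/\pi$, so $\omega(\Gamma_1)\le\mu$. By (6.4), $\int_{\Gamma_1}\|u\|^2d\omega\le4\|b\|^2/(9\mu)$, and $\Delta\ge-5\mu/2$ on $\Gamma_1$. Using (6.5) on the rest of $\Gamma$, we find

$$\|u\|_\omega^2\le\Big(\frac4{9\mu}+\frac{16}{3\mu}\Big(1+\frac{10}9\Big)\Big)\|b\|^2\le\frac{12}\mu\|b\|^2 .$$

Altogether,

$$\sum_{j\ge0}\rho^{2j+2}\|r_j\|^2=\|r\|_\omega^2\le\frac{10800}\mu\|b\|^2 .$$

Since $1-\rho^{-2}\le\mu$, the first $n$ weights $\rho^{2j+2}$ sum to at least $(\rho^{2n}-1)/\mu$. Thus

$$\min_{j<n}\|r_j\|^2\le\frac{10800}{\rho^{2n}-1}\|b\|^2 ,$$

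which is at most $\tau^2\|b\|^2$ once $\rho^n\ge104/\tau$. The claim follows from $\log\rho\ge1-1/\rho=1/(8\kappa+2)$. ∎

## 7. Conclusions

For the inner–outer methods of Section 2.1, we have expressed the asymptotically optimal worst-case work as an extremal problem over inclusion sets. A set supplies the convergence rate through its Green function, and it demands an inner accuracy given by the geometric mean of the resolvent norm on its boundary. Under a Kreiss condition on a connected set, a fixed tolerance preserves a fixed fraction of the gap $1-1/\rho$. For the shifted Laplacian, a short recurrence with inner tolerance $1/7$ needs $O(\kappa\log(2/\tau))$ steps.

The lower bound does not cover methods that use adjoints or choose their coefficients discontinuously. The work $T_n$ does not count the vector operations of long recurrences. For a constant tolerance, the optimum is determined in general only up to the factor two of Remark 2.2. We report no numerical experiments, and the constants in Theorem 6.1 have not been optimized. A natural next step is to solve the extremal problem (1.2) numerically for Helmholtz matrices and to approximate its solution by short recurrences.

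## Appendix A. Proof of Proposition 3.4

Let $E$ be connected. In the variable $w=\psi^{-1}(\lambda)$, the space $H$ consists of the functions in the Hardy space of $|w|>1$ that vanish at infinity. Let $h$ be the outer function with $|h|=W$ on the boundary. Both $h$ and $1/h$ are bounded, and $|h(\infty)|=a$. Up to unimodular factors, $\varphi_j=w^{-j}$ and $\chi_j=w^{-j}/h$. Hence $|a_{jj}|=a$.

Now let $E=\{|P|\le1\}$ be a regular lemniscate of degree $d$. Multiplication by $1/P$ maps $V_j$ onto $V_{j+d}$ and is an isometry for both inner products. Thus $|a_{jj}|$ has period $d$.

To compute the product, we use the matrix version of Szegő's theorem due to Wiener and Masani [26]. It states that, for a continuous positive definite $d\times d$ matrix function $G$ on the unit circle, the Hermitian form

$$v\mapsto\inf\Big\{\frac1{2\pi}\int_0^{2\pi}(F^*GF)(e^{it})\,dt:\ F\text{ a vector polynomial},\ F(0)=v\Big\}$$

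has the determinant $\exp\big(\frac1{2\pi}\int_0^{2\pi}\log\det G(e^{it})\,dt\big)$.

Every component of $E$ contains a zero of $P$. By Runge's theorem, the rational functions that vanish at infinity and have poles only at zeros of $P$ are dense in $H$. Those lying in $V_{d+1}$ are dense in $V_{d+1}$, because this subspace has finite codimension. Repeated division by $P$ shows that these rational functions are exactly those of the form

$$u(\lambda)=\frac{1}{P(\lambda)}\,\mathbf v(\lambda)^T F\big(1/P(\lambda)\big),\qquad\mathbf v(\lambda)=(1,\lambda,\dots,\lambda^{d-1})^T,$$

with a vector polynomial $F$. Moreover, $u\in V_{d+1}$ if and only if $F(0)=0$. By (2.4),

$$\int|u|^2W^2\,d\omega=\frac1{2\pi}\int_0^{2\pi}(F^*G_WF)(e^{it})\,dt,\qquad G_W(\zeta)=\frac1d\sum_{P(\lambda)=1/\zeta}W(\lambda)^2\,\overline{\mathbf v(\lambda)}\,\mathbf v(\lambda)^T .$$

The $d$ roots in this sum are distinct, so $G_W$ is continuous and positive definite. Let $G_1$ denote the same matrix for $W=1$. Factoring both through the Vandermonde matrix of the roots gives

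$$\det G_W(\zeta)=\det G_1(\zeta)\prod_{P(\lambda)=1/\zeta}W(\lambda)^2 .$$

The Hermitian forms that the Wiener–Masani theorem associates with $G_W$ and $G_1$ are the squared quotient norms on $V_1/V_{d+1}$ induced by $L^2(W^2\omega)$ and $L^2(\omega)$. By the theorem and (2.4), the ratio of their determinants is $a^{2d}$.

In the basis given by the classes of $\varphi_1,\dots,\varphi_d$, these forms have the matrices $Z^*Z$ and $I$, where $Z=(a_{ji})_{j,i\le d}$ is lower triangular. Therefore $\prod_{j=1}^d|a_{jj}|^2=a^{2d}$. ∎
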